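\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\tr{\mathop{\rm tr}}
\def\Tr{\mathop{\rm Tr}}
\def\im{\mathop{\rm Im}}
\def\re{\mathop{\rm Re}}
\def\sgn{\mathop{\rm sgn}}

\begin{document}
\title{The Borel Singularity of the Binary Correlation Series
for One-Body Random Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Srednicki argued that the binary correlation series for the two-point
function of the $k$-body random-interaction model is not Borel summable
for $k=1$, when each coefficient is replaced by its leading form for a large
number of levels. His argument combines a long enumeration of permutations
with a numerical fit. We give a short, fully analytic proof, for fermions
in the unitary ensemble at any fixed filling fraction $0<f<1$. In this
approximation the Borel transform is an explicit infinite product with a
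double pole on the positive real axis. The position of the pole gives the
fitted growth rates in closed form. The negative real axis is free of
poles, except at half filling.
\end{abstract}

\section{Introduction}
\label{int}

Benet, Rupp, and Weidenm\"uller (BRW) \cite{brw} applied the binary
correlation method of Mon and French \cite{mf} to $m$ fermions in $\ell$
levels with a random $k$-body interaction, and concluded that the spectral
statistics are Poissonian when $\ell\gg m\gg k$. Srednicki \cite{sr}
objected that their series for the two-point function need not have a
Borel sum, and he tested this on the unitary ensemble with $k=1$.
The hamiltonian is then
\begin{equation}
H=\sum_{i,j=1}^{\ell}V_{ij}\,a_i^\dagger a_j\ ,\qquad
\overline{V_{ij}V_{i'j'}}=v_0^2\,\delta_{ij'}\delta_{ji'}\ ,\qquad
v_0^{-2}=m(\ell-m+1)\ ,
\label{h}
\end{equation}
where $V$ is a hermitian Gaussian matrix of mean zero and the bar is
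the ensemble average.

Srednicki kept the leading large-$\ell$ part of each coefficient, at fixed
filling fraction. By reordering fermion operators he wrote it as a double
sum over permutations, which he evaluated by inclusion and exclusion and an
analysis of cycles. He then computed about 500 coefficients at each of five
fillings and fitted them to $n\lambda^n$. This growth puts a
singularity on the contour of the Borel integral. The result is reviewed in
\cite{bw}, and low-order moments of the two-point function at finite $\ell$
have since been computed for general $k$ \cite{kota}. We know of no
analytic derivation of the growth law.

Here we prove Srednicki's result, in the same approximation, from the
properties of one function: the partition function $\Phi(s)=1-f+fe^s$ of a
single level that is occupied with probability $f$. Contracting two traces
with each other squares the Taylor coefficients of $\ln\Phi$, and as a
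consequence the poles of the Borel transform lie at products of two zeros
of $\Phi$. No operators have to be reordered, no permutations have to be
enumerated by their displacements, and no numerical input is needed.

The ingredients are familiar. Factorization over levels is the starting
point of Liao, Vikram, and Galitski \cite{lvg} for the form factor of this
model without a constraint on $m$. The asymptotic orthogonality of products
of traces is a Gaussian analog of a theorem of Diaconis and Shahshahani
\cite{ds}, and the exponentiated sum of squares to which it leads has the
form of the constant in the strong Szeg\H{o} theorem. The count of index
loops, and the use of a generating function for cycles, also occur in
\cite{sr}. We derive here everything that we need from these sources.

In section~\ref{bnc} we recall the Borel prescription and state the
theorem, and in section~\ref{ana} we prove it. Section~\ref{con} discusses
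its scope. The Appendix, which is not needed for the proof, recovers the
combinatorial formulas of \cite{sr}.

\section{The binary correlation method}
\label{bnc}

Let $\tr$ be the trace over $m$-particle states, normalized to $\tr1=1$,
and let $R(z_1,z_2)$ be the covariance of $\tr(z_1-H)^{-1}$ and
$\tr(z_2-H)^{-1}$. The density-density correlation is obtained from the
values of $R$ at $z_i^\pm=E_i\pm i\varepsilon$, with $E_i$ real and
$\varepsilon\to0^+$. It requires both $R(z_1^+,z_2^+)$ and $R(z_1^+,z_2^-)$.

The binary correlation method expands in powers of $H$, and assigns the
value one to every Wick contraction that stays within a trace. What remains
is the formal series \cite{brw,sr}
\begin{equation}
R(z_1,z_2)=\sum_{n=1}^\infty g_n(z_1)g_n(z_2)\,T_n\ ,\qquad
g_n(z)=\sum_{p=0}^\infty\binom{n+2p}{n}\frac{(2p-1)!!}{z^{n+2p+1}}\ .
\label{series}
\end{equation}
Here $T_n$ is the sum of those $n!$ Wick pairings of $\tr(H^n)\tr(H^n)$ in
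which every pair joins the two traces.

To Borel sum this series, one substitutes
\begin{equation}
\frac1{z^{q+1}}=\frac{(\mp i)^{q+1}}{q!}\int_0^\infty du\,u^q\,e^{\pm izu}
\qquad(\pm\im z>0)
\end{equation}
and sums under the integral signs. Each sum over $p$ gives a Gaussian,
and so the prescription is
\begin{equation}
R(z_1^+,z_2^\pm)=\mp\int_0^\infty\!\!\int_0^\infty du\,dv\;
e^{i(z_1^+u\pm z_2^\pm v)}\,e^{-(u^2+v^2)/2}\,F(\mp uv)\ ,
\label{borel}
\end{equation}
where $F$ is the analytic continuation of
\begin{equation}
F(y)=\sum_{n=1}^\infty\frac{T_n}{(n!)^2}\,y^n\ .
\label{F}
\end{equation}
The question is whether these integrals exist once each $T_n$ has been
replaced by its leading large-$\ell$ form.

To state the answer, fix $0<f<1$ and define
\begin{equation}
x=\frac f{1-f}\ ,\qquad \Phi(s)=1-f+fe^s\ ,\qquad
s_j=-\ln x+i\pi j\quad(j\ \mbox{odd})\ .
\label{defs}
\end{equation}
The $s_j$ are all the zeros of $\Phi$, and they are simple.

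\medskip\noindent
{\bf Theorem.} {\it Let $H$ be given by eq.~(\ref{h}), and let
$\ell\to\infty$ with $m/\ell\to f\in(0,1)$.

{\rm(a)} For each fixed $n\ge1$, the limit $M_n=\lim\ell^nT_n/(n!)^2$ exists.
The series ${\cal M}(z)=1+\sum_{n\ge1}M_nz^n$ converges near $z=0$ and
continues to the meromorphic function
\begin{equation}
{\cal M}(z)=e^{fw/2}\prod_{j=1,3,5,\ldots}
\frac1{\Phi(w/s_j)\,\Phi(w/s_{-j})}\ ,\qquad w=\frac z{f(1-f)}\ .
\label{prod}
\end{equation}

{\rm(b)} ${\cal M}$ has a double pole at $z=1/\lambda$, where
\begin{equation}
\lambda=\frac{(1+x)^2}{x\,(\pi^2+\ln^2x)}\ .
\label{lambda}
\end{equation}
There is a constant $A=A(f)>0$ such that, as $n\to\infty$,
\begin{equation}
\frac{M_n}{\lambda^n}=
\begin{cases}
An+O(1)\ , & f\ne\frac12\ ,\\[2pt]
An\,\bigl[1+(-1)^ne^{-\pi^2/2}\bigr]+O(1)\ , & f=\frac12\ .
\end{cases}
\label{asym}
\end{equation}

{\rm(c)} Replace $T_n/(n!)^2$ by $M_n/\ell^n$ in eq.~(\ref{F}), so that
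$F(y)$ becomes ${\cal M}(y/\ell)-1$. Then the integral (\ref{borel}) for
$R(z_1^+,z_2^-)$ diverges, for every $\ell$ and every $\varepsilon\ge0$.
If $f\ne\frac12$, the integral for $R(z_1^+,z_2^+)$ converges absolutely for
large $\ell$ and tends to zero, uniformly in $E_1$, $E_2$, and
$\varepsilon\ge0$. If $f=\frac12$, it too diverges.}

\section{Analysis for $k=1$}
\label{ana}

We begin with some notation. Given a sequence $t_1,t_2,\ldots$ and a
permutation $P\in S_n$, let $t_P$ be the product of one factor $t_c$ for
each cycle of $P$ of length $c$. There are
$n!/\prod_cc^{\gamma_c}\gamma_c!$ permutations with $\gamma_c$ cycles of
each length $c$, and this gives the usual exponential formula,
\begin{equation}
\exp\sum_{c=1}^\infty\frac{t_c\,s^c}c
=1+\sum_{n=1}^\infty\frac{s^n}{n!}\sum_{P\in S_n}t_P\ .
\label{expf}
\end{equation}
We will use two such sequences. One is $p_c=\Tr V^c$, where $\Tr$ is the
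ordinary trace of an $\ell\times\ell$ matrix. The other is the sequence of
polynomials $b_c(t)$ defined by
\begin{equation}
\ln(1-t+te^s)=\sum_{c=1}^\infty\frac{b_c(t)\,s^c}c\ .
\label{b}
\end{equation}
When no argument is shown, we mean $t=f$. In particular, $b_1=f$.

Our first step is to express $\tr H^n$ in terms of the $p_c$. Diagonalizing
$V$ gives $H=\sum_i\epsilon_iN_i$, with commuting occupation numbers
$N_i\in\{0,1\}$, and so $e^{sH}=\prod_i[1+N_i(e^{s\epsilon_i}-1)]$.
The normalized trace of a product of $q$ distinct $N_i$'s is
$f_q=\binom mq/\binom\ell q$. Let $L$ be the linear map on polynomials in
$t$ that sends $t^q$ to $f_q$ (with $f_q=0$ for $q>m$). As power series
in $s$, we then have
\begin{equation}
\tr e^{sH}=L\prod_{i=1}^\ell\bigl(1-t+te^{s\epsilon_i}\bigr)
=L\exp\sum_{c=1}^\infty\frac{b_c(t)\,p_c\,s^c}c\ .
\end{equation}
By eq.~(\ref{expf}), this says that
\begin{equation}
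\tr H^n=\sum_{P\in S_n}\alpha_P\,p_P\ ,\qquad \alpha_P=L[b_P(t)]\ ,
\label{trace}
\end{equation}
which is an exact identity between polynomials in the entries of $V$.
Since $f_q\to f^q$ for each $q$, we have $\alpha_P\to b_P$.

Next we contract two copies of eq.~(\ref{trace}). In components,
$p_P=\sum_i\prod_{a=1}^nV_{i_ai_{P(a)}}$, and similarly for $p_Q$ with indices
$j_a$. A pairing $S\in S_n$ joins factor $a$ of $p_P$ to factor $S(a)$ of
$p_Q$, and so imposes $i_{P(a)}=j_{S(a)}$ and $i_a=j_{QS(a)}$. The first
condition determines the $j$'s. The second then says that $i$ is constant on
each cycle of $PS^{-1}QS$. If $\nu$ denotes the number of cycles,
\begin{equation}
T_n=v_0^{2n}\sum_{P,Q,S}\alpha_P\,\alpha_Q\,\ell^{\,\nu(PS^{-1}QS)}\ .
\end{equation}
The exponent is less than $n$ unless $Q=SP^{-1}S^{-1}$, in which case it
equals $n$ and $b_Q=b_P$. Because $\ell^2v_0^2\to1/f(1-f)$, the limit $M_n$
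exists, and
\begin{equation}
M_n=\frac1{[f(1-f)]^n}\,\frac1{n!}\sum_{P\in S_n}b_P^2\ .
\label{Mn}
\end{equation}
A second use of eq.~(\ref{expf}) gives
\begin{equation}
{\cal M}(z)=\exp\sum_{c=1}^\infty\frac{b_c^2\,w^c}c\ .
\label{gen}
\end{equation}

To sum this series, we use the partial fraction (Matsubara) expansion of
the Fermi function,
\begin{equation}
\sum_{c=1}^\infty b_c\,s^{c-1}=\frac{\Phi'(s)}{\Phi(s)}
=\frac12+\frac12\tanh\frac{s+\ln x}2
=\frac12+\sum_{j\ \rm odd}\frac1{s-s_j}\ ,
\end{equation}
where the terms $j$ and $-j$ are always taken together. It shows that
$b_c=\frac12\delta_{c1}-\sum_js_j^{-c}$. We insert this for just one of the
two factors of $b_c$ in eq.~(\ref{gen}), and do the sum over $c$ with
eq.~(\ref{b}):
\begin{equation}
\sum_{c=1}^\infty\frac{b_c^2\,w^c}c
=\frac{fw}2-\sum_{j\ \rm odd}\ln\Phi(w/s_j)\ .
\label{key}
\end{equation}
The terms with $c\ge2$ converge absolutely for $|w|<|s_1|^2$, because
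$\sum_j|s_j|^{-c}=O(|s_1|^{-c})$; this justifies the exchange of sums.
Exponentiating gives eq.~(\ref{prod}). Since
$1/s_j+1/s_{-j}=O(j^{-2})$, we have
$\Phi(w/s_j)\Phi(w/s_{-j})=1+O(j^{-2})$, uniformly for bounded $w$.
Thus $1/{\cal M}$ is entire, and its zeros are those of its factors.
This proves~(a).

We can now read off the poles of $\cal M$. They lie at
\begin{equation}
w=s_js_{j'}\ ,
\end{equation}
with one unit of multiplicity for each ordered pair $(j,j')$ of odd
integers. The poles nearest the origin have $j,j'=\pm1$. The pairs $(1,-1)$
and $(-1,1)$ give a double pole at $w=\pi^2+\ln^2x$, that is, at
$z=1/\lambda$. The constant
$A=\lim_{z\to1/\lambda}(1-\lambda z)^2{\cal M}(z)$ is positive, because for
real $w$ the factors in eq.~(\ref{prod}) are $|\Phi(w/s_j)|^{-2}$.
If $f\ne\frac12$, the other two nearest poles, $w=s_{\pm1}^2$, are nonreal
and simple. If $f=\frac12$, eq.~(\ref{prod}) becomes
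\begin{equation}
{\cal M}(z)=e^z\prod_{j=1,3,5,\ldots}\sec^2\frac{2z}{\pi j}\ ,
\label{half}
\end{equation}
and they merge into a double pole at $z=-1/\lambda=-\pi^2/4$. Since
$e^{-z}{\cal M}(z)$ is then even, its strength is $Ae^{-\pi^2/2}$.
In either case, subtracting the principal parts at the nearest poles leaves
a function analytic in a disk of radius greater than $1/\lambda$. Expanding
the principal parts in powers of $z$ gives eq.~(\ref{asym}), and proves~(b).

It follows that the integrand for $R(z_1^+,z_2^-)$ has a double pole along
the hyperbola $uv=\ell/\lambda$. The exponential factors do not vanish there,
so the integral diverges. At $f=\frac12$ the pole at $z=-1/\lambda$ does the
same to $R(z_1^+,z_2^+)$.

It remains to bound $\cal M$ on the negative axis when $f\ne\frac12$. In the
half plane $(\ln x)\re s\ge0$, we have
$|\Phi(s)|\ge|1-f-fe^{\re s}|\ge|1-2f|>0$. Near the origin,
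$\ln|\Phi(s)|=f\re s+O(|s|^2)$. So, for some constant $C$,
\begin{equation}
-\ln|\Phi(s)|\le|\re s|+C\min(1,|s|^2)
\label{bound}
\end{equation}
throughout this half plane. For $w\le0$ the half plane contains every
$w/s_j$, since $\re(w/s_j)=|w|(\ln x)/|s_j|^2$. We sum eq.~(\ref{bound})
over these points, using $|s_j|\ge|j|$ and
$\sum_{j\ge1}\min(1,w^2/j^2)\le2|w|$. The result is
$0<{\cal M}(z)\le e^{K|z|}$ for all $z\le0$, with $K$ depending only on $f$.
For $\ell\ge2K$, then,
\begin{equation}
|{\cal M}(-uv/\ell)-1|\le e^{uv/2}\le e^{(u^2+v^2)/4}\ .
\end{equation}
The left side tends to zero pointwise as $\ell\to\infty$, and
$|e^{i(z_1^+u+z_2^+v)}|\le1$. Dominated convergence in eq.~(\ref{borel})
completes the proof of~(c).

\section{Conclusions}
\label{con}

The obstruction found in \cite{sr} is present at every filling fraction
$0<f<1$, and it comes from the two poles of the Fermi function nearest
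the origin. Eq.~(\ref{lambda}) agrees with the fitted values:
\begin{center}
\begin{tabular}{c|ccccc}
$x$ & 0.001 & 0.01 & 0.1 & 0.5 & 1\\ \hline
fit of \cite{sr} & 17.4 & 3.28 & 0.797 & 0.435 & 0.405\\
eq.~(\ref{lambda}) & 17.40 & 3.282 & 0.7975 & 0.4348 & 0.4053
\end{tabular}
\end{center}
One statement in \cite{sr} needs an exception. The integrand for
$R(z_1^+,z_2^+)$ is said there to be nonsingular, but this fails at exactly
half filling. The extra pole changes $M_n$ only by an alternating term of
relative size $e^{-\pi^2/2}\approx0.007$, which is easily missed in a fit.

Like the result of \cite{sr}, the theorem concerns the series in which
$\ell\to\infty$ is taken term by term. This restriction cannot be dropped.
Write $H=\sum_\mu\xi_\mu B_\mu$, with independent standard real Gaussians
$\xi_\mu$ and hermitian $B_\mu$. Eq.~(\ref{h}) gives
$\sum_\mu B_\mu^2=\overline{H^2}=1$. By the Cauchy--Schwarz inequality, each
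pairing in $T_n$ has modulus at most
\begin{equation}
\sum_{\mu_1,\ldots,\mu_n}|\tr(B_{\mu_1}\cdots B_{\mu_n})|^2
\le\sum_{\mu_1,\ldots,\mu_n}
\tr(B_{\mu_n}\cdots B_{\mu_1}B_{\mu_1}\cdots B_{\mu_n})=1\ .
\end{equation}
Hence $|T_n|\le n!$, and the series (\ref{F}) with the exact coefficients is
entire at any finite $\ell$. The pole is a property of the leading-order
approximation. It shows that estimates of the $T_n$ at fixed $n$ do not by
themselves define the two-point function. It does not decide the spectral
statistics for $k\ge2$.

\section{Appendix}

In \cite{sr} the coefficients are introduced as the double sum
\begin{equation}
\widetilde M_n=\frac{(-1)^n}{(n!)^2}\sum_{P,S\in S_n}
(-x)^{\gamma_1(P)-r(P)+r(S^{-1}PS)}\ ,
\label{double}
\end{equation}
where $\gamma_1(P)$ counts the fixed points of $P$, and $r(P)$ counts the
$a$ with $P(a)>a$. We check directly that $\widetilde M_n=M_n$.
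The determinant used below is a known device \cite{siv}, as is the
combination of signed counts of this kind with the exponential
formula~\cite{kz}.

Put $C_P=\sgn(P)\,f^{n-r(P)}(f-1)^{r(P)}$. Since
$r(Q^{-1})=n-\gamma_1(Q)-r(Q)$,
\begin{equation}
[f(1-f)]^n\,\widetilde M_n
=\frac1{(n!)^2}\sum_{P,S}C_P\,C_{S^{-1}P^{-1}S}
=\frac1{n!}\sum_P\beta_P^2\ ,
\label{beta}
\end{equation}
where $\beta_P$ is the mean of $C$ over the conjugacy class of $P$.
Now $C_P$ has one factor for each cycle, which depends only on the relative
order of the elements around that cycle. Hence $\beta_P$ is the product over
cycles of numbers $\beta_c$, where $\beta_c$ is the mean of $C$ over the
$c$-cycles in $S_c$.

Moreover, $\sum_P\beta_P=\sum_PC_P$ is the determinant of the $n\times n$
matrix with $f-1$ above the diagonal and $f$ elsewhere. Subtracting from
each row after the first the original row above it leaves a triangular matrix
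with diagonal $f,1,\ldots,1$. The determinant is therefore $f$, and
eq.~(\ref{expf}) gives
\begin{equation}
\exp\sum_{c=1}^\infty\frac{\beta_c\,s^c}c=1+f(e^s-1)=\Phi(s)\ .
\end{equation}
Thus $\beta_c=b_c$, and eq.~(\ref{beta}) coincides with eq.~(\ref{Mn}).

The generating function of \cite{sr} is written in terms of the Eulerian
polynomials ${\cal E}_n(t)=\sum_{P\in S_n}t^{r(P)}$. For $n\ge1$ and
$0<|t|<1$, these obey the classical identities \cite{stan}
\begin{equation}
\sum_{q=1}^\infty q^nt^q=\frac{t\,{\cal E}_n(t)}{(1-t)^{n+1}}\ ,\qquad
{\cal E}_n(t)=t^{n-1}{\cal E}_n(1/t)\ .
\end{equation}
For $x<1$ and small $s$ we have $\Phi'/\Phi=-\sum_{q\ge1}(-xe^s)^q$, and so
$(c-1)!\,b_c=x\,{\cal E}_{c-1}(-x)/(1+x)^c$ for $c\ge2$. Both sides are
rational in $x$, so this holds for all $x>0$. With $w=z(1+x)^2/x$,
eq.~(\ref{gen}) becomes
\begin{equation}
{\cal M}(z)=\exp\Biggl[xz+\sum_{c=2}^\infty
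\frac{(-z)^c\,{\cal E}_{c-1}(-x)\,{\cal E}_{c-1}(-1/x)}{c!\,(c-1)!}\Biggr]\ ,
\end{equation}
which is eq.~(64) of \cite{sr}.

\begin{thebibliography}{99}

\bibitem{brw} L. Benet, T. Rupp, and H.A. Weidenm\"uller,
Phys. Rev. Lett. {\bf 87}, 010601 (2001);
Ann. Phys. (N.Y.) {\bf 292}, 67 (2001).

\bibitem{mf} K.K. Mon and J.B. French, Ann. Phys. (N.Y.) {\bf 95}, 90 (1975).

\bibitem{sr} M. Srednicki, {\it Spectral statistics of the $k$-body
random-interaction model}, cond-mat/0207201.

\bibitem{bw} L. Benet and H.A. Weidenm\"uller, {\it Review of the $k$-body
embedded ensembles of Gaussian random matrices}, cond-mat/0207656.

\bibitem{kota} V.K.B. Kota, {\it Bivariate moments of the two-point
correlation function for embedded Gaussian unitary ensemble with $k$-body
interactions}, arXiv:2208.11312.

\bibitem{lvg} Y. Liao, A. Vikram, and V. Galitski, {\it Many-body level
statistics of single-particle quantum chaos}, arXiv:2005.08991.

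\bibitem{ds} P. Diaconis and M. Shahshahani,
J. Appl. Probab. {\bf 31A}, 49 (1994).

\bibitem{siv} S. Sivasubramanian, Adv. Appl. Math. {\bf 47}, 783 (2011).

\bibitem{kz} G. Ksavrelof and J. Zeng,
S\'em. Lothar. Combin. {\bf 49}, B49e (2003).

\bibitem{stan} R.P. Stanley, {\it Enumerative Combinatorics}, vol.~1,
2nd ed. (Cambridge University Press, 2012), section~1.4.

\end{thebibliography}

\end{document}
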